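# The Optimal Sample Complexity of Reinforcement Learning with Resets under Realizability and Coverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator that can be reset to previously visited states makes reinforcement learning tractable under two weak assumptions: the optimal action-value function lies in a given class $\mathcal F$, and the environment has coverability at most $C$. For horizon $H$ and accuracy $\varepsilon$, the best known sample complexity is $\tilde O(C^2H^5\log|\mathcal F|/\varepsilon^4)$, due to Mhammedi, Foster and Rakhlin (2024). We determine the optimal rate. With total reward in $[0,1]$ and coverability measured over the greedy policies of $\mathcal F$, we show that $\tilde\Theta(CH^2\log|\mathcal F|/\varepsilon^2)$ simulator calls are necessary and sufficient. When coverability is measured over all policies, the optimal rate for small $\varepsilon$ is $\tilde\Theta(CH\log|\mathcal F|/\varepsilon^2)$. Our procedures never estimate an average Bellman error. They refute each wrong candidate at a single state-action pair, on which they concentrate a random number of samples.

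## 1. Introduction

Many reinforcement learning systems are trained in simulators. A simulator can usually save a state and return to it, so the learner can repeat a transition as often as it likes. This access model is called a *local simulator*.

Mhammedi et al. (2024) showed that local simulators remove a standard but restrictive assumption. Earlier guarantees under coverability required the value function class to be closed under Bellman backups (Xie et al. 2023). With resets, it is enough that the class contains the optimal action-value function $Q^\star$. Their algorithm, SimGolf, runs on the order of $\varepsilon^{-2}$ episodes and draws on the order of $\varepsilon^{-2}$ successors at every visited state. Its cost is therefore quartic in $1/\varepsilon$, and it is quadratic in coverability. To our knowledge, it has remained open whether this price is necessary.

Three difficulties stand in the way of the usual $\varepsilon^{-2}$ rate.

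1. **Unobservable errors.** Without closure under backups, the size of a Bellman error cannot be estimated from one successor per state.
2. **Unknown error scale.** A candidate may have large errors at rare states or small errors at common ones. The first case calls for many states, and the second for many successors per state.
3. **No exploratory data.** A covering distribution exists, but the learner does not know it and must pay for every step that leads to a state.

Our starting point is that $Q^\star$ satisfies the Bellman equation everywhere, so one verified violation disqualifies a candidate. Verifying a violation of size $2^{-i}$ takes about $4^i$ samples. We attempt it at each visited pair with probability $4^{-i}$, which has logarithmic expected cost per scale. Coverability forces the violations of different candidates to overlap. A pair that refutes one candidate therefore tends to refute many others.

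The paper makes three contributions.

- We give a procedure that uses $\tilde O(CH^2\log|\mathcal F|/\varepsilon^2)$ calls and needs coverability only of the greedy policies of $\mathcal F$ (Theorem 3).
- We prove that this rate is optimal in all four parameters, up to logarithms, even with two actions and deterministic rewards (Theorem 1).
- Under coverability of all policies, we give a procedure with leading term $\tilde O(CH\log|\mathcal F|/\varepsilon^2)$ and a matching lower bound (Theorems 4 and 2). The two common definitions of coverability thus differ in cost by a factor of $H$.

Our results concern sample complexity. Like SimGolf, the procedures search over $\mathcal F$ and are not computationally efficient in general.

### 1.1. Literature Review

**Reinforcement Learning with Simulators.** Local simulators have been studied under linear realizability by Weisz et al. (2021), Li et al. (2021) and Yin et al. (2022). For general classes, the closest work is Mhammedi et al. (2024), whose bound is quoted in the abstract. They allow a reward of up to one at every step. Converting to that scale multiplies our leading terms by $H^2$, and Theorem 3 still improves their exponents of $C$, $H$ and $1/\varepsilon$. Krishnamurthy et al. (2025) study the limits of resets when only a policy class is given.

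**Coverage and Realizability.** Xie et al. (2023) introduced coverability and used it to analyze GOLF (Jin et al. 2021) under Bellman completeness. We use the optimistic selection rule of that line of work, which goes back to Jiang et al. (2017). Our Lemma 3 plays the role of their potential argument. With offline data, realizability suffices under a strong coverage condition (Xie and Jiang 2021) but not under ordinary concentrability (Foster et al. 2022). A recent preprint on the offline problem (arXiv:2612.22753) also draws varying numbers of transitions at sampled pairs and discards candidates that fail a local test. There the pairs come from a given data distribution, whereas we must find them by exploration.

**Sampling Techniques.** Spreading effort over geometric scales is Levin's investment strategy (Levin 1987, Berman et al. 2014), and it is related to randomized multilevel Monte Carlo (Rhee and Glynn 2015). Our second procedure also uses splitting (Glasserman et al. 1999), halving with occasional labels (Littlestone 1988, Cesa-Bianchi et al. 2005), and a total variance bound of the kind used by Azar et al. (2013).

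Section 2 defines the problem, Section 3 gives the lower bounds, and Section 4 gives the procedures and their guarantees. Section 5 concludes. All proofs follow the references.

## 2. Reinforcement Learning with a Local Simulator

Consider a Markov decision process (MDP) with a finite action set $\mathcal A$ and a finite but arbitrarily large state space. The states are divided into layers $\mathcal X_1,\dots,\mathcal X_H$, and all are reachable from the initial state $x_1$. Random initial states are treated in Section EC.9. A *pair* $z=(x,a)$ generates a reward $r$ and a state $x'$ in the next layer. Rewards are nonnegative and sum to at most one on every trajectory.

In one *call*, the learner picks any state it has observed and any action, and receives an independent draw of $(r,x')$. It must eventually return a policy. Policies may be randomized and history dependent, but they cannot call the simulator.

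We write $J(\pi)$ for the expected total reward of $\pi$, and $d^\pi(z)$ for its probability of visiting $z$. The value functions $V^\star$, $Q^\star$ and $Q^\pi$ are defined as usual, and all values vanish after layer $H$. A policy is $\varepsilon$-optimal if $J(\pi)\ge V^\star(x_1)-\varepsilon$.

**Assumption 1.** The learner is given a finite class $\mathcal F$ of functions from pairs to $[0,1]$, with $|\mathcal F|\ge2$ and $Q^\star\in\mathcal F$.

Let $V_f(x)=\max_af(x,a)$, and let $\pi_f$ be the greedy policy of $f$, with ties broken toward the smallest action.

**Definition 1.** The coverability of a policy class $\Pi$ is
$$C(\Pi)=\max_h\sum_{z\in\mathcal X_h\times\mathcal A}\ \sup_{\pi\in\Pi}d^\pi(z).$$
We write $C_{\rm gr}$ when $\Pi=\{\pi_f:f\in\mathcal F\}$, and $C_{\rm all}$ when $\Pi$ contains all policies.

Equivalently, $C(\Pi)$ is the least $C$ such that each layer has a distribution $\mu_h$ with $d^\pi\le C\mu_h$ for all $\pi\in\Pi$. Clearly $C_{\rm gr}\le C_{\rm all}$.

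**Definition 2.** Let $n_{\rm gr}(C,H,N,\varepsilon)$ be the least $n$ with the following property. For every class with $|\mathcal F|\le N$, some procedure makes at most $n$ calls and returns an $\varepsilon$-optimal policy with probability at least $2/3$, in every MDP with $Q^\star\in\mathcal F$ and $C_{\rm gr}\le C$. Define $n_{\rm all}$ in the same way with $C_{\rm all}$.

The success probability can be raised to $1-\delta$ by making $O(\log(1/\delta))$ runs and comparing their outputs by Monte Carlo. The notation $\tilde O$ hides powers of the logarithms of $C$, $H$, $\log|\mathcal F|$, $1/\varepsilon$ and $1/\delta$.

## 3. Fundamental Sample Requirements

### 3.1. Greedy-Policy Coverability

Resets make lower bounds delicate, because a rare state needs to be found only once. We construct rare states that are of little use when revisited. Each is a combination lock, entered with probability about $\varepsilon/H$ per step, and each candidate predicts a password.

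A long lock ordinarily has exponential coverability. We avoid this by mixing random decoy candidates into the state and then erasing the record of which ones they were. A lock then yields useful information only about its decoys, which make up about an $\varepsilon/(CH)$ fraction of the class.

**Theorem 1.** *Let $C\ge8$ and $\varepsilon\le1/4$. Put $\bar n=CH^2\log_2N/\varepsilon^2$ and $m=\lceil5\log_2\bar n\rceil$. If $H\ge40m^2$ and $\log_2N\ge24m$, then*
$$n_{\rm gr}(C,H,N,\varepsilon)\ \ge\ \frac{CH^2\log_2N}{2.5\cdot10^6\,m^3\,\varepsilon^2}.$$

### 3.2. All-Policy Coverability

An unrestricted policy can steer toward one particular lock state, so the construction above does not control $C_{\rm all}$. In this case we use bandit problems whose rewards arrive slowly.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $C\ge16$, $N\ge C$, $H\ge2\log_2C$ and $\varepsilon\le1/96$,*
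$$n_{\rm all}(C,H,N,\varepsilon)\ \ge\ c\,\frac{CH\log N}{\varepsilon^2\log C}.$$

## 4. Adaptive Refutation Procedures

### 4.1. Local Tests

Fix an integer $\ell\ge1$, which will be logarithmic, and let $L=\ln|\mathcal F|+\ell$. For a draw $(r,x')$ at a pair $z$, define
$$Y_g=g(z)-r-V_g(x')\in[-2,1],\qquad b_g(z)=\mathbb E[Y_g],\qquad v_g(z)=\mathbb E[Y_g^2].$$
Thus $b_g$ is the Bellman error of $g$, and $b_{Q^\star}=0$.

A *level-$i$ test* at $z$ draws $k=320\,\ell\,4^i$ fresh transitions. It *rejects* every $g$ for which some integer $u\in[4,k]$ satisfies
$$\sum_{j=1}^k\left(\frac{Y_{g,j}}u-\frac{Y_{g,j}^2}{u^2}\right)\ge\ell .$$

**Lemma 1.** *A test with $k$ samples rejects $Q^\star$ with probability at most $ke^{-\ell}$. If $b_g(z)\ge b>0$ and $k\ge64\ell(b+v_g(z))/b^2$, it rejects $g$ with probability at least $1/2$. In particular, a level-$i$ test does so whenever $b_g(z)\ge2^{-i}$.*

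A *probe of $f$ from $z$* starts with the pair $z$ and then follows $\pi_f$ to the end of the episode. At each pair on this trajectory, and for each $i\in\{1,\dots,\ell\}$ independently, it runs a level-$i$ test with probability $4^{-i}$. A probe makes at most $321H\ell^2$ calls in expectation.

The following terms are used only in the analysis. A pair has *level $i$* if $2^{-i}<b_f(z)\le2^{1-i}$. A *hit* of level $i$ occurs when the probe runs a level-$i$ test at a pair of level $i$. The *weight* $W$ of the probe is $2^i$ if its first hit has level $i$, and zero if it has no hit.

**Lemma 2.** *For a probe of $f$ from $z$,*
$$f(z)-Q^{\pi_f}(z)\le H2^{-\ell}+3\,\mathbb E[W].$$

### 4.2. Procedure Design

The first procedure repeatedly probes the most optimistic surviving candidate.

**Procedure REFUTE**

**Step 1. Initialization:** Fix $T$ and $\ell$. Set $\mathcal F_1=\mathcal F$ and $t=1$.

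**Step 2. Selection:** Choose $f_t\in\arg\max_{f\in\mathcal F_t}V_f(x_1)$.

**Step 3. Data collection:** Probe $f_t$ from $(x_1,\pi_{f_t}(x_1))$. Remove all rejected functions from $\mathcal F_t$ to obtain $\mathcal F_{t+1}$.

**Step 4. Stopping:** If $t=T$, return the uniform mixture of $\pi_{f_1},\dots,\pi_{f_T}$. Otherwise increase $t$ and go to Step 2.

Under all-policy coverability, REFUTE can also be started from a visited state to estimate $Q^\star$ there. An *audit of $x$ at accuracy $s$* does the following for each pair $z=(x,a)$. It runs REFUTE on a private copy of $\mathcal F$, selecting $f_t$ to maximize $f(z)$ and probing from $z$. Let $\bar R_t$ be the average total reward of the first $t$ probe trajectories. The run stops at the first $t$ with
$$f_t(z)\le\bar R_t-\sqrt{\ell/t}+s$$
and reports $q(a)=f_t(z)$.

The audit *rejects* $g$ unless $q(a)-s\le g(x,a)\le q(a)$ for every $a$. If it does not reject $Q^\star$, then every function that it accepts is within $s$ of $Q^\star$ at $x$.

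The second procedure uses rare audits to maintain a coarse *guide* to $Q^\star$. While the optimistic candidate stays near the guide, only its small errors matter, and these are tested in proportion to the local variance. When the candidate rises above the guide, the trajectory is split into $H$ probes. Given $C\ge C_{\rm all}$, set
$$\beta=\frac1{C^2H^4L},\qquad\xi=\frac\beta{8H},\qquad\zeta=\frac\xi{3H},\qquad\alpha=\frac{\zeta^2}{C^2H^2L}.$$

**Procedure GUIDED-REFUTE**

**Step 1. Initialization:** Fix $T$ and $\ell$. Set $\mathcal F_1=\mathcal G_1=\mathcal F$ and $t=1$.

**Step 2. Selection:** Choose $f=f_t\in\arg\max_{g\in\mathcal F_t}V_g(x_1)$. Let the guide $\bar g$ be the pointwise median of $\mathcal G_t$. Call a state $x$ *high* if $V_f(x)-\bar g(x,\pi_f(x))>\xi$, and *low* if $V_f(x)-V_{\bar g}(x)<-\xi$. The policy $\sigma_t$ follows $\pi_f$ until the first step $\tau$ at which the state is high or low, and follows $\pi_{\bar g}$ from step $\tau$ on. If there is no such step, $\tau=H+1$.

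**Step 3. Data collection:** Run $\sigma_t$ once, obtaining states $x_h$, pairs $z_h$ and rewards $r_h$. For $h<\tau$, let $Y_h=f(z_h)-r_h-V_f(x_{h+1})$. For each $h<\tau$ and $i\le\ell$, run a level-$i$ test at $z_h$ with probability $\min\{1,(1+HY_h^2)4^{-i}\}$. If $\tau\le H$ and $x_\tau$ is high, run $H$ independent probes of $f$ from $(x_\tau,\pi_f(x_\tau))$.

**Step 4. Audits:** For each $h\le H$, make a *coarse* audit of $x_h$, at accuracy $1/H$, with probability $\beta$. Independently make a *fine* audit of $x_h$, at accuracy $\zeta$, with probability $\alpha$.

**Step 5. Update and stopping:** Obtain $\mathcal F_{t+1}$ by removing the functions rejected in Step 3 or by a coarse audit. Obtain $\mathcal G_{t+1}$ by removing those rejected by a fine audit. If $t=T$, return the uniform mixture of $\sigma_1,\dots,\sigma_T$. Otherwise increase $t$ and go to Step 2.

Either procedure returns an arbitrary policy if one of its classes becomes empty.

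### 4.3. Optimality Analysis

Both analyses rest on the following lemma. It bounds how often the selected candidate can be caught when the places where it is caught come from a common envelope. We write $|\nu|$ for the total mass of a measure $\nu$.

**Lemma 3.** *Consider a process that removes functions from $\mathcal F$ in rounds. Fix a set of pairs $E(g)$ for each $g\in\mathcal F$, and a measure $\Lambda$ on pairs. Suppose that the history before round $t$ determines a surviving function $f_t$ and a measure $\nu_t$ such that:*

*(a) $\nu_t\le\Lambda$, and $\nu_t$ is supported on $E(f_t)$;*

*(b) each surviving $g$ is removed in round $t$ with conditional probability at least $\nu_t(E(g))$.*

*Then, with probability at least $1-e^{-\ell}$, for all $T$,*
$$\sum_{t\le T}|\nu_t|\le\sqrt{3|\Lambda|TL}.$$

**Theorem 3.** *Under Assumption 1, run REFUTE with $\ell=\lceil2\ln(700TH/\delta)\rceil$. It makes at most $321TH\ell^2$ calls in expectation, and with probability at least $1-\delta$,*
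$$\sum_{t=1}^T\big(V^\star(x_1)-J(\pi_{f_t})\big)\le1+8\ell\sqrt{C_{\rm gr}HTL}.$$
*Consequently, $n_{\rm all}\le n_{\rm gr}=\tilde O(CH^2\log N/\varepsilon^2)$.*

This matches Theorem 1. REFUTE needs the coverability only to choose $T$, and it only ever repeats a transition from the current state.

For audits, the relevant quantity is the coverability seen from a pair:
$$c(z)=\sum_{z'}\sup_\pi\mathbb P_\pi(\text{visit }z'\mid\text{start with }z)\ \ge1 .$$

**Lemma 4.** *(i) For every policy $\pi$, layer $h$ and action $a$, $\mathbb E_\pi[c(x_h,a)]\le C_{\rm all}H$.*

*(ii) Let $s\ge2H2^{-\ell}$ and $t_z=\lceil400\ell^2c(z)L/s^2\rceil$. With probability at least $1-323H\ell^2t_ze^{-\ell}$, the audit run at $z=(x,a)$ stops within $t_z$ probes and satisfies $q(a)-s\le Q^\star(z)\le q(a)$.*

**Theorem 4.** *There are absolute constants $c_0,c_1$ for which the following holds. Let Assumption 1 hold, $C_{\rm all}\le C$ and $\varepsilon\le1$. Run GUIDED-REFUTE with*
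$$\ell=\Big\lceil c_0\ln\frac{2CH\log_2|\mathcal F|}\varepsilon\Big\rceil,\qquad T=\Big\lceil c_1\Big(\frac{\ell^4CL}{\varepsilon^2}+\frac L{\alpha\varepsilon}\Big)\Big\rceil .$$
*With probability at least $2/3$, it returns an $\varepsilon$-optimal policy within*
$$\tilde O\left(\frac{CH\log|\mathcal F|}{\varepsilon^2}+\frac{C^6H^{16}\log^4|\mathcal F|}\varepsilon\right)$$
*calls.*

This matches Theorem 2 when $1/\varepsilon\ge C^5H^{15}\log^3N$. In that range the total cost is that of $\tilde O(C\log N/\varepsilon^2)$ trajectories, with no polynomial dependence on the horizon. We have not optimized the lower-order term.

## 5. Conclusion

With a local simulator, realizability and coverability suffice for the $\varepsilon^{-2}$ rate, with linear dependence on coverability and on $\log|\mathcal F|$. The optimal horizon factor is $H^2$ under greedy-policy coverability. Under all-policy coverability it is $H$ for small $\varepsilon$, while for larger $\varepsilon$ our bounds only place it between $H$ and $H^2$. Closing that gap, and finding classes for which these rates can be attained in polynomial time, remain open.

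## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Berman P, Raskhodnikova S, Yaroslavtsev G (2014) $L_p$-testing. *STOC*.

Cesa-Bianchi N, Lugosi G, Stoltz G (2005) Minimizing regret with label efficient prediction. *IEEE Trans. Inform. Theory* 51.

Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

*Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation* (2026). arXiv:2612.22753.

Foster DJ, Krishnamurthy A, Simchi-Levi D, Xu Y (2022) Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

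Glasserman P, Heidelberger P, Shahabuddin P, Zajic T (1999) Multilevel splitting for estimating rare event probabilities. *Oper. Res.* 47.

Jiang N, Krishnamurthy A, Agarwal A, Langford J, Schapire RE (2017) Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

Jin C, Liu Q, Miryoosefi S (2021) Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.

Krishnamurthy A, Li G, Sekhari A (2025) The role of environment access in agnostic reinforcement learning. *COLT*.

Levin LA (1987) One-way functions and pseudorandom generators. *Combinatorica* 7.

Li G, Chen Y, Chi Y, Gu Y, Wei Y (2021) Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. *NeurIPS*.

Littlestone N (1988) Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

Mhammedi Z, Foster DJ, Rakhlin A (2024) The power of resets in online reinforcement learning. *NeurIPS*.

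Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Weisz G, Amortila P, Janzer B, Abbasi-Yadkori Y, Jiang N, Szepesvári C (2021) On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*.

Xie T, Foster DJ, Bai Y, Jiang N, Kakade SM (2023) The role of coverage in online reinforcement learning. *ICLR*.

Xie T, Jiang N (2021) Batch value-function approximation with only realizability. *ICML*.

Yin D, Hao B, Abbasi-Yadkori Y, Lazić N, Szepesvári C (2022) Efficient local planning with linear function approximation. *ALT*.

# Proofs of Statements

## EC.1. Proof of Theorem 1

Set $p=8\varepsilon/H$ and $\phi=8mp/C$. The hypotheses give $p\le1/20$ and $m\phi\le2m^2/H\le1/20$.

**Construction.** There are two actions and $N$ MDPs $M_g$, $g\in[N]$, all with the same transitions. Layers $1,\dots,H-m-1$ each contain a chain state, and $x_1$ is the first of these. From a chain state, either action enters a freshly drawn lock with probability $p$. Otherwise it moves to the next chain state or, after the last one, to a zero-reward sink.

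A lock consists of independent keys $k_j:[N]\to\{0,1\}$ and decoy sets $D_j\subseteq[N]$, for $j=1,\dots,m$. The keys are uniform, and each decoy set contains each element independently with probability $\phi$. A lock state at depth $i$ records its layer, its depth, a set $w\subseteq[N]$, and $(k_j,D_j)_{j>i}$. At depth zero, $w=[N]$. At depth $i<m$, action $a$ replaces $w$ by
$$\{g'\in w:k_{i+1}(g')=a\}\cup D_{i+1}$$
and erases $(k_{i+1},D_{i+1})$. At depth $m$, either action pays $\mathbb 1\{g\in w\}$ in $M_g$ and moves to the sink.

Let $\mathcal F$ consist of the optimal action-value functions of these MDPs. The *column* of $g$ in a lock is $(k_j(g),\mathbb 1\{g\in D_j\})_{j\le m}$, and its *password* is $(k_j(g))_{j\le m}$. Playing this password earns one in $M_g$. The optimal value is therefore the probability of entering a lock, which is at least $1-e^{-pH/2}=1-e^{-4\varepsilon}\ge2\varepsilon$.

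**Coverability.** Let $\pi_g$ be the greedy policy of $M_g$. Its actions in a lock depend only on the column of $g$. Given that column, the coordinates $g'\ne g$ of the depth-$i$ state are independent. Whatever the actions, the event $g'\in w$ is independent of the unerased part of the column of $g'$, and it has probability $\rho_i$, where
$$\rho_0=1,\qquad\rho_i=\phi+(1-\phi)\rho_{i-1}/2 .$$
For $i\ge1$ we have $\phi\le\rho_i\le(1+\phi)/2\le1-\phi$.

Let $\lambda_i$ be the product law under which all $N$ coordinates behave in this way. Under $\pi_g$, only coordinate $g$ has a different law, and the unerased part of its column still has the same marginal. The law of the depth-$i$ state under $\pi_g$ is thus at most $\lambda_i/\phi$. Each layer contains at most one chain state, one sink and $m+1$ lock depths. Each depth is reached with probability at most $p$. Hence
$$C_{\rm gr}\le2\big(2+(m+1)p/\phi\big)\le4+C/2\le C .$$

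**Reduction to guessing a password.** Suppose a procedure succeeds with $n\le\bar n/(2.5\cdot10^6m^3)$ calls. Draw $g$ uniformly and run the procedure in $M_g$. Then run its output for one episode, conditioned on entering a lock, and call this lock number $0$. An $\varepsilon$-optimal policy opens it with probability at least $1/2$. So the final reward is one with probability at least $1/3$.

Draw all locks and all other randomness in advance, independently of $g$. Number the procedure's locks $1,2,\dots$ in order of entry, and let $K=1+\lceil20np\rceil\le n+2\le\bar n$. By Markov's inequality, only locks $0,\dots,K-1$ are used, except with probability $1/20$. Label each call at depth $m$ with a lock and an action string that led to its state.

A lock *leaks* $g$ if $g$ belongs to one of its decoy sets. This has probability at most $m\phi$. The *signature* of $g$ lists the locks among these $K$ that leak $g$, together with its columns in them. Let $S$ be the set of possible signatures with at most $20Km\phi$ leaks. The signature of $g$ lies outside $S$ with probability at most $1/20$, and lock $0$ leaks $g$ with probability at most $1/20$. Since $1+K4^m\le8^m$,
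$$\log_2|S|\le60m^2K\phi\le120m^2\phi+1200m^2np\phi\le6m+614400\,m^3\frac n{\bar n}\log_2N\le\tfrac12\log_2N .$$

For $s\in S$, define the *muted run* as follows. Rewards in the locks listed in $s$ are computed from the columns in $s$. Rewards in the other locks are zero. The run stops if it needs a lock beyond the first $K$. It depends on $g$ only through $s$, and it makes at most $n+1$ calls at depth $m$.

In a lock that does not leak $g$, only the password of $g$ is rewarded. So if $g$ has signature $s$, the real and muted runs agree unless the muted run tries the password of $g$ in a lock not listed in $s$. In that case we say that $g$ is *guessed*. Outside the three exceptional events above, the final reward is zero unless $g$ is guessed.

**Counting the guessed indices.** Condition on the signatures of all indices, and let $N_s$ be the number with signature $s$. Their passwords in unlisted locks are independent and uniform. Let $B_{s,k,a}$ count those with password $a$ in the unlisted lock $k$. Then
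$$\mathbb E\max_{k,a}B_{s,k,a}\le\Big(\sum_{k,a}\mathbb EB_{s,k,a}^2\Big)^{1/2}\le\sqrt K\big(N_s2^{-m/2}+\sqrt{N_s}\big).$$
At most $(n+1)\max_{k,a}B_{s,k,a}$ indices with signature $s$ are guessed. Summing over $s\in S$ and using Cauchy–Schwarz, the probability that $g$ has its signature in $S$ and is guessed is at most
$$(n+1)\sqrt K\big(2^{-m/2}+\sqrt{|S|/N}\big)\le2\bar n^{3/2}2^{-m/2}\le2/\bar n .$$
The final reward is therefore one with probability at most $3/20+2/\bar n<1/3$, a contradiction. ∎

## EC.2. Proof of Theorem 2

We adapt the bandit argument of Auer et al. (2002). Let $K=2^k$ be the largest power of two not exceeding $C/4$. Put $d=\lfloor\log N/\log K\rfloor$ and $\eta=24\varepsilon\le1/4$.

There are two actions. The initial state moves to one of $d$ contexts uniformly at random. The next $k$ actions select one of $K$ arms, and each context-arm combination has its own chain through the remaining layers. At each chain step, with probability $1/H$, the process pays a Bernoulli reward and moves to a sink. The Bernoulli mean is $1/2+\eta$ for one arm $u_j$ in context $j$, and $1/2$ for the others.

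Let $\mathcal F$ contain the optimal action-value function for each $u\in[K]^d$. Then $|\mathcal F|\le N$ and $C_{\rm all}\le2(K+1)\le C$. Each chain has at least $H/2$ steps, so its Bernoulli reward is drawn with probability at least $1/3$. An $\varepsilon$-optimal policy must therefore select the correct arm with probability at least $7/8$.

Take a successful procedure with $n$ calls, and draw $u$ and $j$ uniformly. Let $\hat u_j$ be the arm that its output selects in context $j$. Then $\mathbb P(\hat u_j=u_j)\ge7/12$.

Set $M=KH/(200\eta^2)$, and abort the run just before the number of calls to the chains of context $j$ exceeds $M$. Averaged over $j$, this happens with probability at most $n/(dM)$.

Now fix $j$ and the other coordinates of $u$. Let $P_a$ be the law of the truncated run when $u_j=a$, and $P_0$ its law when all means in context $j$ are $1/2$. The chain rule gives $\sum_a\mathrm{KL}(P_0\|P_a)\le4\eta^2M/H$. By Pinsker's and Jensen's inequalities,
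$$\frac1K\sum_aP_a(\text{not aborted},\ \hat u_j=a)\le\frac1K+\sqrt{\frac{2\eta^2M}{KH}}\le\frac14+\frac1{10}.$$
Hence $n\ge dM/5$. The claim follows from $K>C/8$ and $d\ge\log N/(2\log C)$. ∎

## EC.3. Proof of Lemma 1

We use the inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$ (Cesa-Bianchi et al. 2007). For $Q^\star$ and a fixed $u\ge4$, it shows that the exponential of the test statistic has mean at most one. Markov's inequality and a union bound over $u$ prove the first claim.

For the second claim, write $v=v_g(z)$. Since $(b+v)/b^2$ decreases in $b$, we may take $b=b_g(z)\le1$. Let $u=4+\lfloor2v/b\rfloor$, so that $2v/b\le u\le4(b+v)/b\le k$. Put $s=kb/u\ge16\ell$.

Each summand has mean $b/u-v/u^2\ge b/(2u)$. Its second moment is at most $9v/(4u^2)\le9b/(8u)$. By Chebyshev's inequality, the sum falls below $\ell$ with probability at most
$$\frac{9s/8}{(7s/16)^2}<\frac6s<\frac12 .$$
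The last claim follows from $v\le4$. ∎

## EC.4. Proof of Lemma 2

Let $(z_h)$ be the probe's trajectory and $\tau$ the step of its first hit, with $\tau=H+1$ if there is none. The function $e=f-Q^{\pi_f}$ is at most one, vanishes after layer $H$, and satisfies
$$e(z_h)=b_f(z_h)+\mathbb E[e(z_{h+1})\mid z_h].$$
The event $\{\tau>h\}$ is determined before the transition at step $h$. Therefore
$$e(z)\le\mathbb E\sum_{h<\tau}b_f(z_h)+\mathbb P(\tau\le H).$$

A level-$i$ pair reached at a step $h\le\tau$ produces the first hit with probability $4^{-i}$. The expected number of such pairs is thus $4^i\,\mathbb P(W=2^i)$. Pairs without a level have $b_f\le2^{-\ell}$. It follows that
$$e(z)\le H2^{-\ell}+\sum_{i=1}^\ell(2^{1-i}4^i+1)\,\mathbb P(W=2^i)\le H2^{-\ell}+3\,\mathbb E[W].\qquad∎$$

## EC.5. Proof of Lemma 3

For each $g$, let
$$Z_t(g)=\mathbb 1\{g\text{ survives to the start of round }t\}\,\exp\Big(\sum_{s<t}\nu_s(E(g))\Big).$$
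By (b) and the inequality $(1-y)e^y\le1$, this is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, with probability at least $1-e^{-\ell}$ we have $Z_t(g)\le e^L$ for all $g$ and $t$. On this event, $\sum_{s<t}\nu_s(E(f_t))\le L$ for every $t$.

Condition (a) gives $\nu_t(z)/\Lambda(z)\le\mathbb 1\{z\in E(f_t)\}$ on the support of $\Lambda$. Condition (b) with $g=f_t$ gives $|\nu_t|\le1$. By Cauchy–Schwarz,
$$\Big(\sum_{t\le T}|\nu_t|\Big)^2\le|\Lambda|\sum_z\frac{\big(\sum_{t\le T}\nu_t(z)\big)^2}{\Lambda(z)}\le|\Lambda|\sum_{t\le T}\Big(|\nu_t|+2\sum_{s<t}\nu_s(E(f_t))\Big)\le3|\Lambda|TL.\qquad∎$$

## EC.6. Proof of Theorem 3

Consider the *protected run*, in which rejections of $Q^\star$ are ignored. By Lemma 1, it differs from the real run within $T$ rounds with probability at most $320TH\ell^2e^{-\ell}$. We analyze the protected run. From here on, $\mathbb P_t$ and $\mathbb E_t$ condition on the history before round $t$.

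Let $z^t$ be the starting pair of probe $t$ and $W_t$ its weight. Let $\Gamma$ be any fixed measure such that each probe visits each pair $z$ with conditional probability at most $\Gamma(z)$. For a level $i$, take
$$E(g)=\{z:b_g(z)>2^{-i}\},\qquad\nu_t(z)=\tfrac12\mathbb P_t(\text{the first hit is at }z\text{ and has level }i),\qquad\Lambda=\tfrac124^{-i}\Gamma .$$
Condition (a) of Lemma 3 is immediate. The events defining $\nu_t$ are disjoint for different $z$, and they do not depend on the test samples. Condition (b) therefore follows from Lemma 1. We obtain
$$\sum_{t\le T}2^i\,\mathbb P_t(W_t=2^i)\le\sqrt{6|\Gamma|TL}.\tag{1}$$

Sum (1) over the levels and apply Lemma 2. With probability at least $1-\ell e^{-\ell}$, for all $T$,
$$\sum_{t\le T}\big(f_t(z^t)-Q^{\pi_{f_t}}(z^t)\big)\le TH2^{-\ell}+8\ell\sqrt{|\Gamma|TL}.\tag{2}$$

Now take $\Gamma(z)=\max_{f\in\mathcal F}d^{\pi_f}(z)$, so that $|\Gamma|\le C_{\rm gr}H$. Since $Q^\star$ survives, $f_t(z^t)\ge V^\star(x_1)$. Also $Q^{\pi_{f_t}}(z^t)=J(\pi_{f_t})$ and $TH2^{-\ell}\le1$. This proves the stated inequality. The total failure probability is at most $321TH\ell^2e^{-\ell}\le\delta$, because $\ell^2e^{-\ell/2}\le2.17$.

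For the last claim, take $\delta=1/10$ and $T=\tilde O(CH\log N/\varepsilon^2)$. Stop the run if it exceeds ten times the bound on its expected number of calls. ∎

## EC.7. Proof of Lemma 4

(i) For each target $z'$, backward induction gives a single policy $\pi_{z'}$ that maximizes the probability of visiting $z'$ from every starting pair. Consider the policy that follows $\pi$ to layer $h$, plays $a$, and then follows $\pi_{z'}$. The expectation of the $z'$ term of $c(x_h,a)$ is at most this policy's probability of visiting $z'$, which is at most $\sup_{\pi'}d^{\pi'}(z')$. Summing over $z'$ gives the claim.

(ii) Apply (2) to the protected audit run, with $z^t=z$ and $|\Gamma|=c(z)$. By the Azuma–Hoeffding inequality, except with probability $2t_ze^{-2\ell}$,
$$\Big|\bar R_t-\frac1t\sum_{u\le t}Q^{\pi_{f_u}}(z)\Big|\le\sqrt{\ell/t}\qquad\text{for all }t\le t_z .$$
Adding the probabilities that (2) fails or that $Q^\star$ is rejected within $t_z$ probes gives at most $323H\ell^2t_ze^{-\ell}$. Assume that none of these events occurs.

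Optimism gives $f_t(z)\ge Q^\star(z)$, and the stopping rule gives $f_t(z)\le Q^\star(z)+s$ on termination. The sequence $f_t(z)$ is nonincreasing, so it is bounded by its running average. Hence
$$f_t(z)-\bar R_t+\sqrt{\ell/t}\le H2^{-\ell}+10\ell\sqrt{c(z)L/t},$$
and the right side is at most $s$ at $t=t_z$. ∎

## EC.8. Proof of Theorem 4

We again analyze a protected run. Rejections of $Q^\star$ in Step 3 are ignored. An audit run that violates the conclusion of Lemma 4(ii) is cut off after at most $t_z$ probes and reports $Q^\star(z)$. Then $Q^\star$ stays in both $\mathcal F_t$ and $\mathcal G_t$, and an audit at accuracy $s$ rejects every function that is more than $s$ from $Q^\star$ at the audited state.

We choose $c_1$ first and then $c_0$. The quantities $T$, $1/\zeta$ and the bound $\bar N$ in Part 5 are at most fixed polynomials in $C$, $H$, $\log|\mathcal F|$, $1/\varepsilon$ and $\ell$. For large $c_0$, all terms below that carry a factor $2^{-\ell}$ or $e^{-\ell}$ are therefore at most $1/100$, and Lemma 4(ii) applies to both kinds of audit.

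Let $\Gamma(z)=\sup_\pi d^\pi(z)$, so that $|\Gamma|\le CH$. Define
$$\Delta_g(x)=V_g(x)-V^\star(x),\qquad D_g(x)=V_g(x)-Q^\star(x,\pi_g(x)),\qquad p_g(z)=\mathbb P\big(\Delta_g(x')>1/H\mid z\big).$$
The difference $D_g(x)-\Delta_g(x)\ge0$ is the optimality gap of the action $\pi_g(x)$.

**Part 1: Decomposition of the loss.** Fix a round and write $f=f_t$. Let $\theta$ be the first step at which $\max_a|\bar g(x_h,a)-Q^\star(x_h,a)|>\zeta$, with $\theta=H+1$ if there is none. Let $\rho=\min\{\tau,\theta\}$, and let $U$ be the event that $\tau<\theta$ and $x_\tau$ is high.

The loss of a policy is the expected sum of the gaps of its actions. Steps from $\theta$ on contribute at most $\mathbb P_t(\theta\le H)$. Each step with $\tau\le h<\theta$ contributes at most $2\zeta$. Hence
$$V^\star(x_1)-J(\sigma_t)\le\mathbb P_t(\theta\le H)+2H\zeta\,\mathbb P_t(\tau<\theta)+\mathbb E_t\sum_{h<\rho}\big(D_f(x_h)-\Delta_f(x_h)\big).$$

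For $h<\rho$, the state is neither high nor low and the guide is accurate. So
$$-2\xi\le\Delta_f(x_h)\le D_f(x_h)\le2\xi .\tag{3}$$
Define
$$\psi(y)=\max\{y,-2\xi\}\,\mathbb 1\{y\le1/H\},\qquad\tilde b(z)=f(z)-Q^\star(z)-\mathbb E[\psi(\Delta_f(x'))\mid z].$$
By (3), $\psi(\Delta_f(x_h))=\Delta_f(x_h)$ for $h<\rho$. Telescoping gives
$$\mathbb E_t\sum_{h<\rho}\big(D_f(x_h)-\Delta_f(x_h)\big)=\mathbb E_t\sum_{h<\rho}\tilde b(z_h)+\mathbb E_t\psi(\Delta_f(x_\rho))-\psi(\Delta_f(x_1)).$$
Optimism gives $\psi(\Delta_f(x_1))\ge0$.

For $h<\rho$, (3) and $\psi\ge-2\xi$ give $\tilde b(z_h)\le4\xi$. Moreover, $\psi(y)\ge y-\mathbb 1\{y>1/H\}$ for $y\le1$, and $b_f(z)=f(z)-Q^\star(z)-\mathbb E[\Delta_f(x')\mid z]$. Thus $\tilde b\le b_f+p_f$.

It remains to bound $\psi(\Delta_f(x_\rho))+2H\zeta\mathbb 1\{\tau<\theta\}$. There are three cases.

- If $\rho=\theta$, it is at most $\mathbb 1\{\theta\le H\}$.
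- If $\tau<\theta$ and $x_\tau$ is not high, then $x_\tau$ is low and $\Delta_f(x_\tau)<-\xi+\zeta\le-2H\zeta$. The quantity is nonpositive.
- On $U$ we have $D_f(x_\tau)>\xi-\zeta\ge2H\zeta$. The quantity is at most $2\min\{D_f(x_\tau),1/H\}$.

Altogether,
$$V^\star(x_1)-J(\sigma_t)\le2\,\mathbb P_t(\theta\le H)+A_t+2B_t,\tag{4}$$
where
$$A_t=\mathbb E_t\sum_{h<\tau}\big(\min\{4\xi,b_f(z_h)^+\}+\min\{4\xi,p_f(z_h)\}\big),\qquad B_t=\mathbb E_t\big[\min\{D_f(x_\tau),1/H\}\mathbb 1_U\big].$$

**Part 2: Errors of the guide.** If $\theta\le H$, then $x_\theta$ receives a fine audit with probability $\alpha$. The median is more than $\zeta$ from $Q^\star$ at some action there, so this audit removes at least half of $\mathcal G_t$. The class can be halved at most $\log_2|\mathcal F|\le2L$ times. Therefore
$$\mathbb E\sum_t\mathbb P_t(\theta\le H)\le2L/\alpha .\tag{5}$$

**Part 3: The terms $A_t$.** Consider $i\le\ell-3$ with $2^{-i}\le4\xi=\beta/(2H)$. Define
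$$E_{i0}(g)=\{z:p_g(z)\ge2^{-i}\},\qquad E_{ij}(g)=\{z:b_g(z)\ge2^{-i},\ 4^{j-1}\le1+Hv_g(z)<4^j\}\quad(j\ge1).$$
Only indices with $4^j\le20H$ occur, so there are at most $\ell^2$ pairs $(i,j)$. Put $\kappa=H4^{-i}/32\le1/H$.

Let $K_h$ be the event that $g$ is rejected by a test at $z_h$ or by a coarse audit of $x_{h+1}$. Condition on the trajectory up to $z_h$ and on $K_1,\dots,K_{h-1}$. We claim that $K_h$ has probability at least $\kappa$ on the event
$$G_h=\{h<\tau,\ z_h\in E_{ij}(f)\cap E_{ij}(g)\}.$$

For $j=0$, the coarse audit rejects $g$ with probability at least $\beta2^{-i}\ge\kappa$.

For $j\ge1$, let $n$ be the least integer with $4^n\ge4^{i+j}/H$. Then $n\le i+3\le\ell$ and $4^n\ge16H\ge1+HY_h^2$. The level-$n$ test is therefore run with probability
$$(1+Hv_f(z_h))4^{-n}\ge H4^{-i}/16 .$$
Since $(2^{-i}+v_g(z_h))4^i\le4^{i+j}/H\le4^n$, Lemma 1 shows that this test rejects $g$ with probability at least $1/2$. This proves the claim.

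Let $P=\mathbb P_t(\bigcup_hK_h)$. Splitting according to the first $K_h$ that occurs gives $P\ge\kappa\sum_h(\mathbb P_t(G_h)-P)$. As $\kappa H\le1$, it follows that $P\ge\frac\kappa2\sum_h\mathbb P_t(G_h)$. Lemma 3 thus applies with $E=E_{ij}$, $\Lambda=\frac\kappa2\Gamma$ and
$$\nu_t(z)=\tfrac\kappa2\,\mathbb P_t(z\text{ is visited before step }\tau)\,\mathbb 1\{z\in E_{ij}(f_t)\}.$$
It yields
$$\sum_t\mathbb E_t\sum_{h<\tau}\mathbb 1\{z_h\in E_{ij}(f_t)\}\le\sqrt{6CHTL/\kappa}\le14\cdot2^i\sqrt{CTL}.$$

Each minimum in $A_t$ is either below $2^{3-\ell}$ or lies in $[2^{-i},2^{1-i})$ for one of the indices $i$ considered. In the latter case, $z_h\in E_{ij}(f)$, with $j\ge1$ for the first minimum and $j=0$ for the second. Hence
$$\sum_tA_t\le16TH2^{-\ell}+28\ell^2\sqrt{CTL}.\tag{6}$$

**Part 4: The terms $B_t$.** Condition on a trajectory up to $x_\tau$ for which $U$ holds. Let $w$ be the expected weight of one probe from $(x_\tau,\pi_f(x_\tau))$, and let $p\le w/2$ be its probability of a hit. Lemma 2 and $Q^{\pi_f}\le Q^\star$ give $D_f(x_\tau)\le H2^{-\ell}+3w$.

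Let $W'$ be the first nonzero weight among the $H$ probes. Set $W'=0$ if there is none or if $U$ fails. Its conditional mean is
$$w\sum_{k=0}^{H-1}(1-p)^k\ge\tfrac w2\min\{H,1/p\}\ge\tfrac12\min\{Hw,2\}.$$
Therefore $B_t\le H2^{-\ell}+(6/H)\,\mathbb E_t[W']$.

The trajectory up to $x_\tau$, followed by any one probe, is a trajectory of $\pi_f$. The expected number of probes that visit $z$ is thus at most $H\Gamma(z)$. The derivation of (1) applies to the first hit among all $H$ probes, with $H\Gamma$ in place of $\Gamma$. It gives $\sum_t\mathbb E_t[W']\le\ell H\sqrt{6CTL}$, and so
$$\sum_tB_t\le TH2^{-\ell}+15\ell\sqrt{CTL}.\tag{7}$$

Bounds (6) and (7) hold outside an event of probability at most $2\ell^2e^{-\ell}$. The loss in each round is at most one, so this event adds at most one to the expected total loss. By (4)–(7),
$$\mathbb E\sum_t\big(V^\star(x_1)-J(\sigma_t)\big)=O\big(\ell^2\sqrt{CTL}+L/\alpha\big),$$
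which is at most $\varepsilon T/10$ for large $c_1$. By Markov's inequality, the output of the protected run is $\varepsilon$-optimal with probability at least $9/10$.

**Part 5: The number of calls.** The main trajectories take $TH$ calls. We bound the other three sources in expectation.

*Audits.* Definition 1 at the first layer gives $|\mathcal A|\le C$. By Lemma 4(i), charging $321H\ell^2t_z$ for each audit run gives an expected charge of $O(\ell^4C^2H^2L/s^2)$ for auditing $x_h$ at accuracy $s$. Both kinds of audit occur with probability $s^2/(C^2H^2L)$. Their total is $O(\ell^4TH)$.

*Probes.* Splitting occurs only on $U\cup\{\theta\le H\}$. On $U$ we have $\min\{D_f(x_\tau),1/H\}\ge2\xi/3$, so $\mathbb P_t(U)\le3B_t/(2\xi)$. By (5) and (7), the probes cost
$$O\big(\ell^2H^2(L/\alpha+\ell\sqrt{CTL}/\xi)\big).$$

*Tests along the main trajectory.* Given the trajectory, step $h<\tau$ costs at most $320\ell^2(1+HY_h^2)$ in expectation. Let $Y^\star_h=Q^\star(z_h)-r_h-V^\star(x_{h+1})$. The process
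$$S_h=1-\sum_{k<h}r_k-V^\star(x_h)$$
is a submartingale with values in $[0,1]$, and its centered increments are $Y_h^\star$. Hence $\mathbb E_t(Y_h^\star)^2\le\mathbb E_t[S_{h+1}^2-S_h^2]$, and these terms sum to at most one.

By (3), $|Y_h-Y_h^\star|\le4\xi$ when $h+1<\rho$. The step $h=\rho-1$ has $Y_h^2\le4$, and steps with $\rho\le h<\tau$ exist only if $\theta\le H$. Thus
$$\mathbb E_t\sum_{h<\tau}Y_h^2\le7+4H\,\mathbb P_t(\theta\le H).$$
By (5), these tests cost $O(\ell^2(TH+H^2L/\alpha))$.

Finally, $1/\alpha=576\,C^6H^{14}L^3$ and $H^2\sqrt{CTL}/\xi\le TH+64C^5H^{13}L^3$. The expected number of calls, with audits charged as above, is therefore at most
$$\bar N=\tilde O\big(CHL/\varepsilon^2+C^6H^{16}L^4/\varepsilon\big).$$
The protected run exceeds $10\bar N$ calls with probability at most $1/10$. By Lemmas 1 and 4(ii), the real and protected runs differ with probability at most $2\bar Ne^{-\ell}\le1/100$. The three failure probabilities sum to less than $1/3$. ∎

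## EC.9. Random Initial States

Suppose that $x_1$ is drawn from an unknown distribution at the cost of one call. Draw $\lceil L/\varepsilon^2\rceil$ initial states in advance, and select $f_t$ to maximize the sample mean of $V_f$. By Hoeffding's inequality, except with probability $2e^{-\ell}$, all these means are accurate to within $\varepsilon$. Then $\mathbb E_{x_1}\Delta_{f_t}(x_1)\ge-2\varepsilon$ whenever $Q^\star$ survives. This replaces the only use of optimism in the proof of Theorem 3, and it adds $2\varepsilon$ to the average loss.

The proof of Theorem 4 uses optimism at $x_1$ only through the inequality $\psi(\Delta_f(x_1))\ge0$. To replace it, begin by making coarse audits of $\lceil L/\varepsilon\rceil$ further initial states and removing the rejected functions from $\mathcal F_1$. In the protected run, except with probability $e^{-\ell}$, every survivor $g$ then has $\mathbb P(\Delta_g(x_1)>1/H)\le\varepsilon$. Since $\psi(y)\ge y-\mathbb 1\{y>1/H\}$, we obtain $\mathbb E_{x_1}\psi(\Delta_{f_t}(x_1))\ge-3\varepsilon$.

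These audits cost $\tilde O(C^2H^4L^2/\varepsilon)$ calls in expectation. After rescaling $\varepsilon$, both upper bounds on the sample complexity hold unchanged. ∎
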